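# The Generalized Newton Method with Exact Line Search Is Quasi-Polynomial on Randomly Perturbed Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear program can be solved by applying the generalized Newton method to a convex, piecewise quadratic primal-dual function. We determine the complexity of the unregularized method with exact line search on randomly perturbed data, for the worst starting point. If polynomially bounded data are perturbed by Gaussian noise of size $\sigma\in[2^{-n},1]$, then with high probability the program with $n$ variables either has no optimal solution or is solved in $n^{O(\log n)}\sigma^{-O(1)}$ steps from every starting point of norm at most $2^n$. The exponent $\log n$ is sharp. With high probability, a program with a Gaussian $m\times 2m$ matrix and random costs has starting points, depending on the data, from which $n^{\Omega(\log n)}$ steps reduce the function by at most one percent. This lower bound holds for all Wolfe line searches. A nonmonotone step length along the same directions makes the upper bound polynomial.

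**Key words:** *linear program, piecewise quadratic function, generalized Newton method, line search, smoothed analysis*

**Mathematics Subject Classification:** *90C05, 90C53, 68Q25*

---

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ with $n>m$. The optimal pairs of

$$(P)\quad \text{minimize } c^Tz \ \text{ s.t. } Az=b,\ z\ge 0,\qquad\qquad (D)\quad \text{maximize } b^Ty\ \text{ s.t. } A^Ty\le c$$

are the zeros of

$$f^{(P),(D)}(z,y):=\tfrac12\Big((c^Tz-b^Ty)^2+\|Az-b\|^2+\|(A^Ty-c)^+\|^2+\|(-z)^+\|^2\Big).\tag{1}$$

Hauk and Jarre [14] proposed minimizing (1) by generalized Newton steps. Their experiments, run with an exact line search on random programs, needed few steps. They left open how bad the worst case is, and what the average case looks like. Newton's method with exact line search for such functions goes back to Han [12], who proved finite termination for systems of inequalities; see also [4]. Related methods for linear programs are given in [17, 19]. Global convergence rates are known for regularized variants, see e.g. [1].

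Linear programming is now known to be strongly polynomial [20], but this says nothing about particular methods. Exponential examples exist for the simplex method [16], for Lemke's method and parametric quadratic programs [8, 9], and for Wolfe's minimum-norm-point method [6]. For a related Newton method with line search, [7] gives a linear lower bound. Following Spielman and Teng [22], one asks whether bad behavior survives a small random perturbation of the data. Polynomial bounds of this kind are known for the shadow vertex method [2, 22] and for the Lasso path [18]. Those methods follow a path that is defined by the data. A line search method has no such path, and we know of no earlier smoothed analysis of the unregularized Newton method for (1).

The difficulty is that a random matrix has exponentially many square submatrices, some of them nearly singular. If the iteration meets one of these, its step can be extremely short. We show how long such short steps can persist.

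- **Upper bound (Theorem 3).** Let data of absolute value at most $n$ be perturbed by Gaussian noise of size $\sigma\in[2^{-n},1]$. With probability $1-O(1/n)$, either $(P)$ has no optimal solution, or the method with exact line search finds one in $n^{O(\log n)}\sigma^{-O(1)}$ steps from every starting point of norm at most $2^n$.
- **Lower bound (Theorem 4).** Let $A$ be Gaussian with $n=2m$, let the costs be random, and let the data be polynomially bounded. With probability $1-o(1)$ there is an open set of starting points from which exact, Wolfe and Goldstein line searches all need $n^{\Omega(\log n)}$ steps. These points depend on the data.
- **A remedy (Theorems 2 and 3).** A step length that allows a small increase of the function turns the upper bound into $(n/\sigma)^{O(1)}$.

Thus, for inverse polynomial noise and the worst starting point, the smoothed complexity of the method is $n^{\Theta(\log n)}$. A slow example is contained in almost every Gaussian program with $n=2m$. The upper bound rests on a deterministic estimate (Theorem 1) in which the conditioning of the Hessians enters only through a quasi-polynomial function of its logarithm.

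### Notation

Norms are Euclidean or spectral unless indicated, and $M^\dagger$ is the pseudo inverse. For a vector $u$, $u^+$ is its positive part. The columns of $A$ are $a_i$, and $A_B$ consists of the columns with $i\in B$. For all other matrices a subscript set selects rows. We write $\alpha=\alpha'\pm\eta$ for $|\alpha-\alpha'|\le\eta$. Arithmetic is exact.

## 2 Newton's Method for Sums of Squares and Plus-Squares

Let $r(x)=Gx-\gamma\in\mathbb R^N$, and partition the indices into $I_0$ and $I_+$. We study

$$f(x):=\tfrac12\|\rho(x)\|^2,\qquad \rho_i:=r_i\ \ (i\in I_0),\qquad \rho_i:=r_i^+\ \ (i\in I_+).\tag{2}$$

The vector of slacks is $r^-:=\rho-r\ge0$. The function (1) has this form with $N=2n+m+1$.

### 2.1 The Newton Step and the Line Search

At a point $x$ let $J:=I_0\cup\{i\in I_+\mid r_i\ge0\}$. The generalized Newton step is

$$\Delta x:=-(G_J^TG_J)^\dagger\nabla f(x)=-G_J^\dagger r_J .$$

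Put $v:=G\Delta x$, $\delta:=\|v_J\|$ and $\phi(s):=f(x+s\Delta x)$. Let $p$ equal $r+v$ on $J$ and zero elsewhere. Since $p_J$ is a least squares residual,

$$G^Tp=0,\qquad \|p\|^2+\delta^2=\|\rho\|^2,\qquad \phi'(0)=-\delta^2 .$$

Inspection of each component gives

$$\rho(x+s\Delta x)=(1-s)\rho+sp+h,\qquad h\ge0,\quad h_{I_0}=0.\tag{3}$$

For $i\notin J$ we have $h_i=(r_i+sv_i)^+$. Let $h^{in}=h^{in}(s)$ equal $h$ outside $J$ and zero on $J$. Each term of $f$ is convex in $r_i$ with curvature at most one. Hence, for $s\ge0$,

$$\tfrac12\|h^{in}\|^2\ \le\ \phi(s)-\phi(0)+s\delta^2\ \le\ \tfrac12s^2\delta^2+\tfrac12\|h^{in}\|^2,\tag{4}$$

$$\phi'(s)+\delta^2\ \le\ s\delta^2+v^Th^{in}.\tag{5}$$

In particular, $\phi(s)\ge(1-2s)\phi(0)$.

**Definition 1** *Fix $\beta\in(0,\frac14]$. A step length $s>0$ is admissible if*

$$\phi(s)\le\phi(0)-\beta\min\{s,1\}\delta^2\qquad\text{and}\qquad\phi'(s)\ge-(1-\beta)\delta^2.\tag{6}$$

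Wolfe steps are admissible for a suitable $\beta$. By convexity, so are Goldstein steps.

An exact minimizer $s$ of $\phi$ is admissible as well. To see this, let $s'=\min\{s,1\}$. The function $t\mapsto v^Th^{in}(t)$ is convex, nondecreasing and zero at $0$. It is at most $\delta^2$ at $s$, because the remaining part of $\phi'$ is at least $-\delta^2$. So (5) gives $\phi'(t)\le-\delta^2+2t\delta^2/s'$ on $[0,s']$. Integration up to $s'/2$ yields $\phi(s)\le\phi(0)-s'\delta^2/4$.

**Algorithm 1 (Generalized Newton method)**

1. *Choose $x^0$ and set $k=0$.*
2. *If $\nabla f(x^k)=0$, stop. Otherwise compute $\Delta x^k$.*
3. *Choose an admissible $s_k$, set $x^{k+1}:=x^k+s_k\Delta x^k$, increase $k$, and return to Step 2.*

In Sections 2.1–2.3 we use two condition numbers.

**Assumption 1** *The minimum of $f$ is zero, and the distance of any $x$ to the minimizers is at most $\mathcal H\|\rho(x)\|$. We put $\omega:=\max\{1,\|G\|^2\mathcal H^2\}$. The number $\chi\ge2$ is such that all nonzero singular values of all submatrices of $(G,\gamma)$ lie in $[1/\chi,\chi]$.*

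A finite $\mathcal H$ exists whenever $\min f=0$, by Hoffman's theorem [15]. For the minimizer $x^*$ nearest to $x$,

$$\|\rho\|^2\le\rho^T(r(x)-r(x^*))\le\|\nabla f\|\,\mathcal H\|\rho\| .$$

Also $\|\nabla f\|=\|G_J^Tv_J\|\le\|G\|\delta$ and $\|\Delta x\|\le\chi\delta$. Therefore

$$\|\rho\|^2\le\omega\delta^2,\qquad\|v\|\le\chi^2\delta.\tag{7}$$

For perturbed linear programs we will bound $\omega$ by a polynomial, but $\chi$ only by an exponential.

The next lemma is a form of the usual finite termination argument.

**Lemma 1** *If $\|\rho(x)\|<1/\chi$, then $p=0$, and from $x$ the method with exact line search reaches $f=0$ within $N+1$ steps.*

*Proof.* If $p\ne0$, then $\gamma_J$ is not in the range of $G_J$. Every null vector of $(G_J,\gamma_J)$ then has last component zero. Hence $p_J=G_J(x+\Delta x)-\gamma_J$ has norm at least $1/\chi$, contradicting $\|p\|\le\|\rho\|$.

With $p=0$, the residuals in $J$ are multiplied by $1-s$. If $h^{in}(1)=0$, then $\phi(1)=0$. Otherwise $\phi'(1)>0$, so the exact step satisfies $s<1$ and $h^{in}(s)\neq0$. Then $J$ grows strictly, and the argument can be repeated. $\square$

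### 2.2 Sequences of Short Steps

Let $s\le\beta/2$ be admissible. By (5) and (6), there is an index $i\notin J$ with

$$v_ih_i\ge\frac{\beta\delta^2}{2N},\qquad sv_i=h_i+r_i^-.\tag{8}$$

We say that $i$ *blocks* the step. Since $h_i\le sv_i$, (7) and (8) show that every admissible step has length at least

$$s_{\min}:=\frac{\beta}{2N\chi^4}.$$

This bound alone gives an iteration count proportional to $\chi^4$. We improve on it by showing that an index which has blocked a step cannot regain much slack while the steps stay short. Define

$$C_0:=\frac{20N\omega}{\beta},\qquad M:=\Big\lceil N\log_2\frac{32N\chi^2\omega}{\beta}\Big\rceil,\qquad L:=\Big\lceil\log_{3/2}\log_2\frac1{s_{\min}}\Big\rceil .$$

**Lemma 2** *Among consecutive admissible steps whose lengths sum to $T\le\beta/2$, fewer than $M$ have length greater than $C_0T^{3/2}$.*

*Proof.* Number the steps from $0$, and scale the residuals so that $\|\rho^0\|=1$. The inequalities (7) are unaffected. Throughout, $\frac12\le\|\rho^k\|^2\le1$, so $\delta_k^2\ge1/(2\omega)$ and $\|p^k\|\le1$.

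*The vector $\rho$ changes little.* For $j\le k$, (3) gives $\rho^k=\pi\rho^j+p'+h'$. Here $1-T\le\pi\le1$, $\|p'\|\le T$, and $h'\ge0$ vanishes on $I_0$. Since $h'^T\rho^j\ge0$,

$$\pi^2\|\rho^j\|^2+\|h'\|^2\le\|\rho^k-p'\|^2\le(\|\rho^j\|+T)^2 .$$

Thus $\|h'\|^2\le5T$, and $\|\rho^k-\rho^j\|\le2T+\sqrt{5T}\le4\sqrt T$.

*A weighted sum of the slacks stays small.* Let $w^0:=\rho^0$ and $w^{k+1}:=(1-s_k)w^k+h^k$. Then $w_i^k\ge0$ for $i\in I_+$. By (3),

$$w^k=\rho^k-\sum_{j<k}\lambda_jp^j\qquad\text{with}\quad\lambda_j\ge0,\quad\sum_j\lambda_j\le T .$$

In particular, $w_i^k\le T$ for $i\notin J_k$.

Because $G^Tp^j=0$, the product $(p^j)^Tr(x)$ does not depend on $x$. Hence $(p^j)^Tr^k=(p^j)^Tr^j=(p^j)^T\rho^j$. As $\rho^k$ is orthogonal to the slack vector $(r^k)^-$, we obtain

$$(w^k)^T(r^k)^-=\sum_{j<k}\lambda_j(p^j)^T(\rho^j-\rho^k)\le4T^{3/2}.\tag{9}$$

All summands of the inner product on the left are nonnegative.

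*A longer step doubles a weight.* Let $s_k>C_0T^{3/2}$, and let $i$ block this step. Dropping the superscript $k$, (8) and (9) give

$$h_i(h_i+r_i^-)\ge\frac{s_k\beta}{4N\omega}>5T^{3/2}\ge w_i(w_i+r_i^-).$$

Hence $h_i>w_i$. By (7) and (8), also $h_i\ge\beta/(4N\chi^2\omega)$.

The numbers $w_i^k/\prod_{j<k}(1-s_j)$ are nondecreasing in $k$ and at most $(1+T)/(1-T)\le2$. Each such step blocked by $i$ at least doubles this number and leaves it at least $\beta/(4N\chi^2\omega)$. So a given index blocks at most $\log_2(16N\chi^2\omega/\beta)$ such steps. $\square$

The exponent $3/2$ produces a doubly exponential growth of the step lengths.

**Theorem 1** *Under Assumption 1, Algorithm 1 halves $f$ within any*

$$H:=800\,\beta^{-3}N^2\omega^3M^{3L}$$

*consecutive steps. For fixed $\beta$ this is $\omega^3\,(N\log(N\chi\omega))^{O(\log\log(N\chi))}$. With exact line search, a minimizer is reached after at most $H\,(1+(\log_2(2\chi^2f(x^0)))^+)+N+1$ steps.*

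*Proof.* Let $X:=C_0M^L$ and $T_l:=X^{-2}s_{\min}^{(2/3)^l}$. We claim that any $M^l$ consecutive steps have total length at least $T_l$, for $l\le L$. This is clear for $l=0$.

Suppose the claim holds for some $l<L$, and let $M^{l+1}$ consecutive steps have total length $T$. If $T>\beta/2$, we are done. Otherwise split the steps into $M$ blocks of $M^l$ steps. Each block contains a step of length at least $T_l/M^l$. Lemma 2 implies $T_l/M^l\le C_0T^{3/2}$, and so $T\ge(T_l/X)^{2/3}=T_{l+1}$. This proves the claim.

By the choice of $L$, $T_L\ge1/(2X^2)$. By (6) and (7), a step of length $s$ multiplies $f$ by at most $1-2\beta\min\{s,1\}/\omega$. So $M^L$ steps multiply $f$ by at most $\exp(-\beta/(\omega X^2))$. Hence $\lceil\omega X^2/\beta\rceil M^L\le H$ steps halve $f$. The last statement follows from Lemma 1. $\square$

### 2.3 A Step Length with a Tolerance

The dependence on $\chi$ disappears if every step may violate new constraints by a prescribed amount. The idea resembles the ratio tests of Harris [13] and Gill et al. [10] for the simplex method. Nonmonotone line searches for Newton's method go back to [11].

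**Algorithm 2** *Proceed as in Algorithm 1, but put $\tau_k:=\min_{j\le k}\delta_j/(4\sqrt N)$ and let $s_k$ be the largest $s\le1$ with $\|h^{in}(s)\|\le\tau_k$.*

The rule needs no condition number as input. As with an exact line search, one only has to sort the breakpoints on the line.

**Theorem 2** *Under Assumption 1, Algorithm 2 satisfies*

$$f(x^k)\le\tfrac98\Big(1-\frac1{32N\omega}\Big)^kf(x^0).$$

*It reaches a minimizer in $O\big(N\omega\log(\chi(1+f(x^0)))\big)$ steps.*

*Proof.* Let

$$\Phi_k:=f(x^k)+\tau_k\sum_{i\in I_+}(\tau_k-\rho_i^k)^+ .$$

Consider one step, with $\tau=\tau_k$ held fixed. By (4), $f$ changes by at most $-\frac12s\delta^2+\frac12\|h^{in}\|^2$. The indices in $J$ increase the second term of $\Phi$ by at most $\tau s\sqrt N\delta\le\frac14s\delta^2$. The other indices decrease it by $\tau\|h^{in}\|_1\ge\|h^{in}\|^2$. Replacing $\tau_k$ by $\tau_{k+1}\le\tau_k$ does not increase it. Since $s=1$ or $\|h^{in}\|=\tau_k$,

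$$\Phi_{k+1}\le\Phi_k-\tfrac14s\delta^2-\tfrac12\|h^{in}\|^2\le\Phi_k-\tfrac12\tau_k^2 .$$

Let $j\le k$ attain the minimum in the definition of $\tau_k$. By (7),

$$\Phi_k\le\Phi_j\le\Big(\frac\omega2+\frac1{16}\Big)\delta_j^2\le16N\omega\tau_k^2 .$$

Together with $f(x^k)\le\Phi_k$ and $\Phi_0\le\frac98f(x^0)$, this proves the rate.

Once $\Phi_k<1/(2\chi^2)$, all later steps have $p=0$ by Lemma 1. In such a step no index leaves $J$. Either $J$ grows, or $h^{in}=0$, $s=1$ and $f$ becomes zero. $\square$

### 2.4 An Example

We now construct a function on which admissible steps remain short for a long time. As in the Klee–Minty cube [16], the construction is recursive: every second step on one level restarts the next level. It must be stable under perturbations, since we will later locate it inside a random matrix.

Fix an even $q\ge12$, an integer $K\ge1$, and $0<\epsilon\le\min\{q^{-10K},\beta/4\}$. Put $\epsilon_l:=\epsilon^{6^l}$ and $\bar n:=2Kq$. The vector $u\in\mathbb R^{\bar n}$ consists of *pairs* $(u_{li},u'_{li})$, with *level* $l\le K$ and $1\le i\le q$.

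Define $\alpha_1,\dots,\alpha_q$ by

$$\sum_{i\ge j}\alpha_i=-2\quad(j\text{ odd}),\qquad\sum_{i\ge j}\alpha_i=2+1/\epsilon\quad(j\text{ even}),\qquad 1\le j\le q .$$

Then $|\alpha_i|\le2/\epsilon$. Starting with $\psi_1:=0$, define linear forms in $u$ by

$$\lambda_{li}:=\epsilon\,(u_{li}+u'_{li}+i\psi_l),\qquad\xi_{li}:=u_{li}+\lambda_{li},\qquad\psi_{l+1}:=\epsilon_l^5\sum_i\alpha_i\xi_{li}.$$

Let $R^*u-\zeta^*\in\mathbb R^{\bar n}$ be the vector with components $\lambda_{li}/\sqrt\epsilon$ and $\epsilon_l^2\xi_{li}-1$.

The vector $(i\psi_l)_{l,i}$ has norm at most $\epsilon\|\xi\|$. Hence $\|\xi\|\le2\|u\|$ and $\|\lambda\|\le2\epsilon\|u\|$. Conversely, $u_{li}=\xi_{li}-\lambda_{li}$ and $u'_{li}=\lambda_{li}/\epsilon-i\psi_l-u_{li}$. It follows that

$$\|R^*\|\le3\sqrt\epsilon,\qquad\|(R^*)^{-1}\|\le\epsilon_K^{-3},\qquad\|\zeta^*\|^2=Kq .$$

The example is

$$F(t,u):=\tfrac12\|t\|^2+\tfrac12\|Ru-\zeta\|^2+\tfrac12\|u^+\|^2,\qquad\|R-R^*\|,\ \|\zeta-\zeta^*\|\le\epsilon_K^{20},\tag{10}$$

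where $t$ is a vector of any dimension. If $J$ indexes the nonnegative components of $u$, the Newton step is $(-t,\bar u-u)$, where $\bar u$ minimizes $\|Ru-\zeta\|^2+\|u_J\|^2$.

Call a pair *free* if both entries are negative, *latched* if $u_{li}>0>u'_{li}$, and *clamped* if both entries are positive. The *nominal* initial values of the pairs are $(-i,-i/2)\epsilon_1$ on level $1$ and $(0,-3i/2)\epsilon_l$ on the levels $l>1$. A nominal zero stands for a small positive number.

A step of *type* $(l,j)$ has the following nominal displacement $d$:

| Pairs | Displacement |
|---|---|
| $(l,i)$ with $i\ge j$ | $(1,-1)\,\epsilon_l$ |
| $(l+1,i)$, if $j$ is odd | $(0,2i)\,\epsilon_{l+1}$ |
| $(l+1,i)$, if $j$ is even | $(-i,-i)\,\epsilon_{l+1}$ |
| all others | $(0,0)$ |

A *run* on level $l$ consists of steps of types $(l,1),\dots,(l,q)$. If $l<K$, each step with even $j$ is followed immediately by a run on level $l+1$. The *schedule* is one run on level $1$. It contains between $(q/2)^K$ and $q^K$ steps.

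In the schedule, step $(l,j)$ latches the pair $(l,j)$. An odd step moves level $l+1$ to $(0,i/2)\epsilon_{l+1}$, which clamps it. The following even step moves that level to $(-i,-i/2)\epsilon_{l+1}$, which frees it. The ensuing run returns it to $(0,-3i/2)\epsilon_{l+1}$.

So the pattern before step $(l,j)$ is as follows.

- On each level up to $l$, the pairs from some index onward are free (possibly none) and the others are latched. On level $l$ that index is $j$.
- Level $l+1$ is clamped if $j$ is even.
- All remaining pairs are latched.

**Lemma 3** *For the pattern before step $(l,j)$, every component of $\epsilon_l^3\bar u-d$ on level $k$ has absolute value at most $\epsilon\epsilon_k$. Moreover, $\bar u_{ki}>0$ for every latched pair.*

*Proof.* First let $(R,\zeta)=(R^*,\zeta^*)$, and use $(\xi,\lambda)$ as variables. Let $\tilde u$ equal $\bar u$ on $J$ and zero elsewhere. The optimality conditions are

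$$\lambda_{ki}/\epsilon-\tilde u_{ki}+(1+1/\epsilon)\tilde u'_{ki}=0,\qquad \epsilon_k^2(\epsilon_k^2\xi_{ki}-1)+\tilde u_{ki}-\tilde u'_{ki}=\varphi_{ki},$$

where $\varphi_{ki}:=\epsilon_k^5\alpha_i\sum_{i'}i'\,\tilde u'_{k+1,i'}$ and $\varphi_{Ki}:=0$. With

$$\mu:=\frac{\epsilon_k^2+\varphi_{ki}}{1+(1+\epsilon)\epsilon_k^4},$$

they give

| State | $\xi_{ki}$ | $\bar u_{ki}$ | $\bar u'_{ki}$ |
|---|---|---|---|
| free | $\epsilon_k^{-2}+\epsilon_k^{-4}\varphi_{ki}$ | $\xi_{ki}$ | $-\bar u_{ki}-i\psi_k$ |
| latched | $(1+\epsilon)\mu$ | $\mu$ | $-i\psi_k$ |
| clamped | $(1+\epsilon)\mu$ | $\mu+\bar u'_{ki}$ | $-i\psi_k/(2+1/\epsilon)$ |

We have $\varphi_{ki}=0$ unless $k=l<K$ and $j$ is even. Comparison with $u=0$ gives $\|\tilde u\|^2\le Kq$, so $|\varphi_{ki}|\le\epsilon_k^4$ in all cases. Thus $\xi_{ki}=\epsilon_k^{-2}\pm1$ for free pairs. For the other pairs, $\mu\ge\epsilon_k^2/2$ and $\xi_{ki}\le2\epsilon_k^2$. Consequently

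$$\psi_{k+1}=\epsilon_k^3\sum_{(k,i)\text{ free}}\alpha_i\ \pm\ 2q\epsilon_k^5/\epsilon .$$

The error is at most $4q\epsilon_k^7/\epsilon$ if $\varphi$ vanishes on level $k$. In particular, $|\psi_k|\le1$ for all $k$.

We now check the levels, using $\epsilon_{k+1}=\epsilon_k^6$.

- For $k<l$, the components of $\bar u$ are at most $2\epsilon_k^{-2}$ in absolute value, and $\epsilon_l^3\le\epsilon_k^{18}$.
- For $k=l$, the error is at most $(q+1)\epsilon_l^3$.
- For $k=l+1$, the definition of $\alpha$ gives the stated displacement, with error at most $3q^2\epsilon_l^2\epsilon_{l+1}$.
- For $k>l+1$, level $k-1$ has no free pair. So the components of $\bar u$ are at most $4q^2\epsilon_{k-1}\epsilon_k/\epsilon$ in absolute value.

All these errors are below $\epsilon\epsilon_k/2$.

Finally, $\bar u$ solves a linear system whose matrix is $R^TR$ plus a nonnegative diagonal matrix. For $R=R^*$ its inverse has norm at most $\epsilon_K^{-6}$. The perturbation allowed in (10) therefore changes $\bar u$ by less than $\epsilon_K^3$, and both assertions persist. $\square$

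**Proposition 1** *Let $1\le\|t^0\|^2\le1/(2\epsilon)$. On each level $l$, let the components of $u^0$ differ from the nominal initial values by less than $\epsilon\epsilon_l$, with $u^0_{li}>0$ for $l>1$. Let $f$ be a function of the form (2) that coincides with $F$ on*

$$\mathcal U:=\{(t,u)\mid\|t-t^0\|\le\epsilon\|t^0\|,\ \|u\|_\infty\le\epsilon\}.$$

*Then Algorithm 1, started at $x^0=(t^0,u^0)$, satisfies $f(x^k)\ge(1-\epsilon)f(x^0)$ for $k\le(q/2)^K$, whichever admissible steps it takes.*

*Proof.* Put $\eta_l:=q^{2K+2l}\epsilon$. We prove by induction along the schedule that a step scheduled with type $(l,j)$ starts from the stated pattern and satisfies

$$s=(1\pm\eta_l)\,\epsilon_l^3,\qquad 0<u_{lj}\le\epsilon\epsilon_l\ \text{ after the step}.\tag{11}$$

As part of the induction, all components on level $k$ stay within $\epsilon_k/10$ of their nominal values. In particular, they are at most $2q\epsilon_k$ in absolute value.

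Consider the next step, of type $(l,j)$. By Lemma 3, for $0\le s\le8\epsilon_l^3$,

$$s(\bar u-u)=\frac{s}{\epsilon_l^3}\,d+\text{(an error of at most }10\epsilon\epsilon_k\text{ per component on level }k).\tag{12}$$

All these points lie in $\mathcal U$. Moreover, $\frac12\le\|t\|^2\le\delta^2\le2f(x^0)\le1/\epsilon$.

*The step is not too long.* Before the step, $u_{lj}=(-1\pm0.1)\epsilon_l$. At $s=8\epsilon_l^3$ we would have $u_{lj}\ge6\epsilon_l$, and (4) would give $\phi(s)>\phi(0)$. By convexity, an admissible step has $s<8\epsilon_l^3$. Then (4) gives $\frac12(u_{lj}^+)^2\le8\epsilon_l^3/\epsilon$, so $u_{lj}\le\epsilon\epsilon_l$ after the step.

*The step is not too short.* Suppose $u_{lj}\le0$ after the step. Then $s\le1.2\,\epsilon_l^3$, and by (12) only the components $u'_{l+1,i}$ can have become positive. They contribute at most $9q^3\epsilon_{l+1}^2/\epsilon_l^3\le\epsilon$ to $v^Th^{in}$. By (5),

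$$\phi'(s)+\delta^2\le s\delta^2+\epsilon<\beta\delta^2,$$

contradicting (6).

*The length is accurate.* The initial error and all errors in (12) sum to at most $\eta_0\epsilon_k$ on level $k$. Let $S_j$ be the total length of the steps $(l,1),\dots,(l,j)$ of the current run.

If $l>1$, then $u_{lj}$ was in $(0,\epsilon\epsilon_l]$ initially or when it was last latched. Since then it has received the displacement of one even step on level $l-1$, followed by those of the present run. If $l=1$, it started near $-j\epsilon_1$. In both cases it is now in $(0,\epsilon\epsilon_l]$, and so

$$S_j/\epsilon_l^3=j\pm(q\eta_{l-1}+4\eta_0).$$

The same estimate holds for $S_{j-1}$. Since $2q+8\le q^2$, subtraction proves (11).

*The new pattern is as scheduled.* By (11) and (12), the deviation from the nominal values on level $k$ is at most $(2q^{K+1}\eta_K+\eta_0)\epsilon_k\le\epsilon_k/10$. Nonzero nominal values have absolute value at least $\epsilon_k/2$, so these components have the right signs.

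A component with nominal value zero is either $u_{lj}$, which is positive by (11), or the first entry of a pair that was latched before the step. In the latter case it is a convex combination of two positive numbers, by Lemma 3. This completes the induction.

The lengths of all scheduled steps sum to at most $2q^K\epsilon_1^3\le\epsilon/2$. The assertion follows from $\phi(s)\ge(1-2s)\phi(0)$. $\square$

## 3 Random Linear Programs

We return to $f=f^{(P),(D)}$.

### 3.1 The Upper Bound

In the *perturbed model*, the entries of $A$, $b$ and $c$ are independent Gaussian variables with standard deviation $\sigma\in[2^{-n},1]$. Their means are arbitrary numbers of absolute value at most $n$. In this subsection, "polynomial" means bounded by $(n/\sigma)^C$ for an absolute constant $C$.

Estimates of the following kind were first obtained in [21]. We include a proof of the version needed here.

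**Lemma 4** *With probability $1-O(1/n)$, one can take $\log\chi=O(n^2)$ and, if $(P)$ has an optimal solution, $\omega=(n/\sigma)^{O(1)}$.*

*Proof.* We may discard events of probability $O(1/n)$. In particular, we assume that the data have polynomial norm.

*The number $\chi$.* Let $\Pi$ be a nonzero integer polynomial of degree at most $k$ in the data. For $\eta\le1$,

$$\Pr(|\Pi|<\eta^k)\le2k\eta/\sigma.$$

Indeed, if $\Pi$ has degree $j\ge1$ in some variable, that variable is within $\eta$ of a root with probability at most $2j\eta/\sigma$. Now apply induction to the leading coefficient, which has degree at most $k-j$.

The matrix $(G,\gamma)$ has at most $2^{5n+2}$ minors, each an integer polynomial of degree at most $2n$. Taking $\eta=\sigma2^{-6n}/n^2$, we find that all nonzero minors are at least $2^{-O(n^2)}$ in absolute value. The product of the nonzero singular values of a matrix of rank $k$ is at least the absolute value of any minor of order $k$. Hence $\log\chi=O(n^2)$.

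*The optimal basis.* Almost surely, a solvable program has a unique optimal basis $B$, and it is nondegenerate. Let $z^*$, $y^*$ and $\nu^*=c-A^Ty^*$ be the solution. In each of the next three items, $\eta$ is a sufficiently high power of $\sigma/n$.

(a) *The nonzero components of $\nu^*$ and $z^*$ are at least $\eta$.* If $j\notin B$, then $y^*$ is the unique solution of $(D)$ with constraint $j$ deleted, and that program does not involve $c_j$. Hence $\Pr(0<\nu_j^*\le\eta)\le\eta/\sigma$.

If $z_j^*>0$, replacing $b$ by $b+ta_j$ with $t>0$ just increases $z_j^*$ by $t$. On each line in direction $a_j$, the event $0<z_j^*\le\eta$ is therefore confined to a $t$-interval of length $\eta$. Its probability given $A$ is at most $\eta\|a_j\|/\sigma$.

(b) *The norms of $z^*$ and $y^*$ are polynomial.* Ball [3] proved that the boundary of a convex set in $\mathbb R^k$ has standard Gaussian surface measure at most $4k^{1/4}$. Applied to parallel sets, this shows that a standard Gaussian vector is within $\eta$ of the boundary with probability at most $8k^{1/4}\eta$.

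The average of the columns $(a_i,c_i)$ is Gaussian with variance $\sigma^2/n$, and it is independent of their deviations from the average. We may therefore assume that the origin has distance greater than $\eta$ from the boundaries of

$$\operatorname{conv}\{a_i\}\qquad\text{and}\qquad\mathcal C:=\operatorname{conv}\{(a_i,c_i)\}+\{0\}\times\mathbb R_+ .$$

Likewise, $b$ has distance greater than $\eta$ from the boundary of $\operatorname{cone}\{a_i\}$.

Whether the origin is inside or outside $\operatorname{conv}\{a_i\}$, every $b'$ in the cone then equals $Az$ for some $z\ge0$ with $\|z\|_1\le\|b'\|/\eta$. Hence $c^Tz^*\le\kappa:=\|c\|\,\|b\|/\eta$.

Since $(D)$ is feasible, the origin is not interior to $\mathcal C$, so its distance from $\mathcal C$ exceeds $\eta$. But $(b,\kappa)/\|z^*\|_1\in\mathcal C$. This bounds $\|z^*\|_1$.

Finally, $b':=b+\eta y^*/\|y^*\|$ lies in the cone. Weak duality gives $c^Tz^*+\eta\|y^*\|\le\|c\|\,\|b'\|/\eta$, which bounds $\|y^*\|$.

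(c) *The norm of $A_B^{-1}$ is polynomial.* For a fixed $B$, substitute $b=A_Bz_B^*$ and $c_B=A_B^Ty^*$. The Jacobian is $\det(A_B)^2$. In the new variables, optimality of $B$ imposes no condition on $A_B$.

For $j\in B$, let $t$ be the signed distance of $a_j$ from the span of the other basic columns. Condition on $B$ being optimal and on all new variables except $t$. The density of $t$ is proportional to $t^2$ times a Gaussian density with variance at least $\tilde\sigma^2:=\sigma^2/(1+\|z^*\|^2+\|y^*\|^2)$. Thus $|t|\le\eta$ has conditional probability at most $\eta^2/\tilde\sigma^2$. The corresponding row of $A_B^{-1}$ has norm $1/|t|$, so (c) follows from (b).

*The error bound.* For any $(z,y)$, with $\nu:=c-A^Ty$, we have the identity

$$(\nu^*)^Tz+(z^*)^T\nu=c^Tz-b^Ty-(y^*)^T(Az-b).$$

It implies

$$(\nu^*)^Tz^++(z^*)^T\nu^+\le(1+\|y^*\|+\|\nu^*\|+\|z^*\|)\,\|\rho\| .$$

By (a) and (b), the nonbasic part of $z$ and the basic part of $\nu$ are at most a polynomial times $\|\rho\|$. By (c), the same holds for $z_B-z_B^*$ and for $y-y^*=-A_B^{-T}\nu_B$. So $\mathcal H$ is polynomial. $\square$

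In Theorem 1 we now have $M=O(n^3)$ and $L=O(\log n)$. Combining Lemma 4 with Theorems 1 and 2 gives the following result.

**Theorem 3** *In the perturbed model, with probability $1-O(1/n)$, either $(P)$ has no optimal solution or the following statements hold for all starting points of norm at most $2^n$.*

1. *Algorithm 1 with exact line search solves $(P)$ and $(D)$ in $n^{O(\log n)}\sigma^{-O(1)}$ steps.*
2. *For fixed $\beta$, any choice of admissible steps halves $f^{(P),(D)}$ within $n^{O(\log n)}\sigma^{-O(1)}$ steps.*
3. *Algorithm 2 solves $(P)$ and $(D)$ in $(n/\sigma)^{O(1)}$ steps.*

### 3.2 The Lower Bound

We choose $m$ dual constraints to remain violated. Eliminating variables from them leaves a quadratic function of $\bar n$ further residuals. There are so many choices that one of them produces the example (10).

**Theorem 4** *Let $n=2m$, and let $A$ have independent standard Gaussian entries. Let $c=A^T\hat y+\hat c$, where $\hat c$ is independent of $A$ and has independent entries with densities at most $1$. The vectors $b$ and $\hat y$ may depend on $A$ and $\hat c$. Assume that $\|b\|,\|\hat y\|,\|\hat c\|\le m^2$ with probability $1-o(1)$, and fix $\beta$.*

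*Then, with probability $1-o(1)$ as $m\to\infty$, there is a nonempty open set of starting points of norm $m^{O(1)}$ from which every sequence of admissible steps satisfies*

$$f^{(P),(D)}(x^k)\ \ge\ 0.99\,f^{(P),(D)}(x^0)>0\qquad\text{for all }k\le m^{(\ln m)/1000}.$$

*Proof.* We use two standard facts.

First, the singular values of a $k\times k'$ standard Gaussian matrix, $k\ge k'$, lie in $\sqrt k\pm(\sqrt{k'}+t)$ with probability at least $1-2e^{-t^2/2}$ [5, Theorem II.13].

Second, a square matrix of order at most $m+1$, with independent entries of density at most $1$, has an inverse of norm at most $m^4$ with probability $1-O(1/m)$. Indeed, each row is within $m^{-3}$ of the span of the others with probability $O(m^{-5/2})$.

Choose

$$q:=2\lceil m^{1/20}\rceil,\qquad K:=\lfloor\log_6m^{1/20}\rfloor,\qquad\epsilon:=q^{-10K}.$$

For large $m$, $\epsilon$ is smaller than any fixed negative power of $m$. Also

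$$\bar n\le m^{0.06},\qquad\ln(1/\epsilon_K^{21})\le m^{0.06},\qquad(q/2)^K\ge m^{(\ln m)/1000}.$$

*Step 1: Coordinates.* Let $E$ consist of the first $\bar n$ dual constraints and $O$ of the others. Condition on $A_E$, whose singular values we may assume to lie in $[\sqrt m/2,2\sqrt m]$. Let $U$ be an orthonormal basis of the null space of $A_E^T$. Write $r_E$ and $r_O$ for the two parts of $A^Ty-c$, and

$$y-\hat y=(A_E^T)^\dagger(r_E+\hat c_E)+Uw .$$

Then

$$r_O=\Gamma(r_E+\hat c_E)+Yw-\hat c_O,\qquad\Gamma:=A_O^T(A_E^T)^\dagger,\quad Y:=A_O^TU .$$

The matrices $Y$ and $\Gamma(A_E^TA_E)^{1/2}$ are independent and standard Gaussian.

For $B\subset O$ with $|B|=m$, let $Z_B$ be an orthonormal basis of the $\bar n$-dimensional null space of $Y_B^T$, extended by zero rows to $O$. Put $R_B:=Z_B^T\Gamma$. If $w'$ is the projection of $r_B$ onto the range of $Y_B$, then $(w',r_E)$ are affine coordinates for $y$, and

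$$\|r_B\|^2=\|w'\|^2+\|R_B(r_E+\hat c_E)-Z_B^T\hat c_O\|^2.\tag{13}$$

*Step 2: Many possible sets of violated constraints.* Fix $W\subset O$ with $|W|=\lfloor3m/4\rfloor$. Choose a unit vector $w_0$ with $Y_Ww_0=0$, as a function of $Y_W$. Let $V:=\{i\in O\setminus W\mid Y_iw_0>0\}$. With probability $1-o(1)$:

- $m-|V|\in[m/3,m/2]$;
- $|Y_iw_0|\ge m^{-2}$ for all $i\in O\setminus W$;
- $\|Y_W^\dagger\|=O(m^{-1/2})$ and $\|A\|=O(\sqrt m)$.

For $S\subset W$, let $\varsigma\in\{\pm1\}^W$ be positive exactly on $S$, and put

$$w_S:=m^4\,(m^3w_0+Y_W^\dagger\varsigma).$$

All components of $Yw_S$ have absolute value at least $m^4$. The positive ones are those in $B=V\cup S$.

For every integer $k\in[m/3,m/2]$, fix in advance $\lceil\exp(m^{1/4})\rceil$ subsets of $W$ of size $k$, with $|S\setminus S'|\ge m/10$ for any two of them. Random subsets have this property, by Hoeffding's inequality. Taking $k=m-|V|$ gives a family $\mathcal B$ of sets $B=V\cup S$ of size $m$.

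*Step 3: The spaces spanned by the $Z_B$ are nearly orthogonal.* The set $V$ is independent of the class of $Y$ modulo sign changes of the rows in $O\setminus W$. The numbers $\|Z_B^TZ_{B'}\|$ and $\|Y_B^\dagger\|$ are invariant under these changes. In estimating them we may therefore treat $B,B'\in\mathcal B$ as fixed.

Let $B\ne B'$ and $I:=B\cap B'$, so that $|I|\le0.9m$. Given $Y_I$, split the rows of $Y_{B\setminus I}$ into their components in the row space of $Y_I$ and their components orthogonal to it. The two parts are independent. Let $\Xi_1$ be an orthonormal basis of the left null space of the second part.

The null space of $Y_B^T$ has the basis with blocks

$$\Xi:=-(Y_I^T)^\dagger Y_{B\setminus I}^T\,\Xi_1\ \text{ on }I,\qquad\Xi_1\ \text{ on }B\setminus I .$$

Its Gram matrix is at least the identity. Moreover, $\Xi=Q\Omega$, where $Q$ depends only on $Y_I$, $\|Q\|=\|Y_I^\dagger\|$, and $\Omega$ is an $|I|\times\bar n$ standard Gaussian matrix. For $B'$ we get $Q\Omega'$ with an independent $\Omega'$. Hence

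$$\|Z_B^TZ_{B'}\|\le\|\Omega^TQ^TQ\,\Omega'\| .$$

Except with probability $e^{-\Omega(m)}$, we have $\|Q^TQ\Omega\|=O(m^{-1/2})$. Conditioning on $Q$ and $\Omega$ and using the first standard fact with $t=m^{1/5}$, we obtain

$$\|Z_B^TZ_{B'}\|=O(m^{-0.3})\tag{14}$$

except with probability $O(\exp(-m^{0.4}/2))$. So (14) holds for all pairs in $\mathcal B$ with probability $1-o(1)$.

Call $B$ *good* if $\|Y_B^\dagger\|\le m^4$ and $\|Z_B^T\hat c_O\|\ge m^{-2}$. The first condition fails with probability $O(1/m)$, by the second standard fact. The second fails with probability $O(m^{-3/2})$, since a column of $Z_B$ has an entry of absolute value at least $m^{-1/2}$. By Markov's inequality, with probability $1-o(1)$ at least half of the sets in $\mathcal B$ are good.

*Step 4: One set produces the example.* Condition also on $Y$ and $\hat c$. For a good $B$, the vector $R^*\hat c_E$ is negligible compared with $Z_B^T\hat c_O$. Hence there is $\theta_B\in[m^{-3},m^3]$ with $\|R^*\hat c_E+\theta_B\zeta^*\|=\|Z_B^T\hat c_O\|$. Rotate the basis $Z_B$ so that

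$$Z_B^T\hat c_O=R^*\hat c_E+\theta_B\zeta^*.\tag{15}$$

This choice does not involve $\Gamma$. Thus $\Omega_B:=R_B(A_E^TA_E)^{1/2}$ is an $\bar n\times\bar n$ standard Gaussian matrix. Consider the events

$$\mathcal E_B:\qquad\|\Omega_B-R^*(A_E^TA_E)^{1/2}\|_F\le\epsilon_K^{21}.$$

They have a common probability $\pi_0\ge\exp(-m^{0.19})$, because the density on this ball is $(1-o(1))(2\pi)^{-\bar n^2/2}$.

Corresponding columns of $\Omega_B$ and $\Omega_{B'}$ have cross-covariance $Z_B^TZ_{B'}$, and different columns are independent. By (14), the joint density is everywhere at most

$$(2\pi)^{-\bar n^2}\big(1-O(m^{-0.6})\big)^{-\bar n^2/2}=(1+o(1))(2\pi)^{-\bar n^2}.$$

Hence $\Pr(\mathcal E_B\cap\mathcal E_{B'})\le(1+o(1))\pi_0^2$. Since $|\mathcal B|\,\pi_0\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$, $\mathcal E_B$ occurs for some good $B=V\cup S$.

Fix this set, and put $\theta:=\theta_B$ and $u:=r_E/\theta$. By (15), the last term of (13) equals $\theta^2\|Ru-\zeta\|^2$ with

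$$R=R_B,\qquad\zeta=\zeta^*+(R^*-R_B)\hat c_E/\theta .$$

These satisfy the bounds in (10).

*Step 5: The starting point.* Choose $u^0$ as in Proposition 1, and $w=w_S$. At the resulting $y^0$, the violated constraints in $O$ are exactly those in $B$, and $|r_i|\ge m^4/2$ on $O$. Let $z^0_i=1$ for $i\le m+1$ and $z_i^0=-1$ otherwise.

Near $z^0$, the terms of (1) involving $z$ are the squares of the $n$ components of

$$w'':=\big(Az-b,\ \ c^Tz-b^Ty,\ \ z_{m+2},\dots,z_n\big).$$

For fixed $y$, the map $z\mapsto w''$ has an inverse with Lipschitz constant $m^{O(1)}$, with probability $1-o(1)$. To see this, subtract $\hat y^TA$ from the row $c^T$, and apply the second standard fact to the first $m+1$ columns of the matrix with rows $A$ and $\hat c^T$.

Put $t:=(w',w'')/\theta$, writing $w'$ in an orthonormal basis. Then $(t,u)$ are affine coordinates for $(z,y)$. Since $B$ is good, the map $(t,u)\mapsto(z,y)$ has Lipschitz constant $m^{O(1)}$. By (13) and the margins just stated, $1\le\|t^0\|\le m^{O(1)}$.

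On the set $\mathcal U$ of Proposition 1, the components of $z$ and $r_O$ change by at most $m^{O(1)}\epsilon$, so they keep their signs. Therefore $f^{(P),(D)}=\theta^2F$ on $\mathcal U$.

The generalized Hessians there are nonsingular. So Newton steps and admissibility are invariant under this change of coordinates and under the factor $\theta^2$. Proposition 1 now gives the assertion. All conditions on the starting point hold in a neighborhood of it. $\square$

**Remark 1** *Theorem 4 covers programs that are solvable by construction, for example $b=A\hat z$ with $\hat z$ and $\hat c$ uniform in $[0,1]^n$.*

*It also covers the perturbed model with $\sigma=1$, mean zero for $A$ and $b$, and mean $n$ for each $c_i$. There $(D)$ is feasible with probability $1-o(1)$. By Wendel's theorem [23], $2m+1$ standard Gaussian vectors in $\mathbb R^m$ lie in a common halfspace with probability $2^{-2m}\sum_{k<m}\binom{2m}{k}<\frac12$. So $(P)$ is feasible with probability greater than $\frac12$.*

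*Hence the exponent $O(\log n)$ in Theorem 3 cannot be replaced by $o(\log n)$. On these same programs, Algorithm 2 is polynomial from the starting points that stall every admissible line search.*

## 4 Concluding Remark

For the worst starting point, the generalized Newton method with exact line search has smoothed complexity $n^{\Theta(\log n)}$ under inverse polynomial noise. The two bounds reflect the same mechanism. Lemma 2 shows that long sequences of short steps require doubly exponentially separated step lengths, and a Gaussian matrix has room for $\Theta(\log n)$ such scales. Allowing the function to increase slightly removes the obstruction.

Theorem 4 is asymptotic, and its starting points are chosen after the data, so it does not conflict with the experiments in [14]. Those experiments also regularized nearly singular Hessians. We have not determined whether the exact line search is polynomial from a starting point fixed before the perturbation. Our results also do not cover Armijo backtracking, which need not satisfy the second condition in (6).
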